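# Scalar projections solve arbitrarily quantified affine reachability problems up to a factor nearly linear in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goubault and Putot gave a closed formula for the values that a scalar affine function reaches under alternating quantifiers over boxes. Applied to all linear projections of an affine function with values in $\mathbb R^m$, this formula yields an outer-approximation. We prove that every point of this approximation is reachable once the ranges of the existential variables are multiplied by $O(m\log 2m)$, whatever the number of alternations. No factor below $2m-1$ has this property. For formulas with $p$ variables, a factor $O(\sqrt m\,\log^3 2p)$ also suffices, and order $\sqrt m$ is necessary already for $p<3m$. We deduce inner-approximations for non-linear vector-valued functions from interval bounds on their Jacobian.

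## 1 Introduction

A controller that observes disturbances and reacts to them step by step is described by a formula with alternating quantifiers. For one affine output, the values it can guarantee are known exactly [1]. With several outputs, each linear combination of them can be treated by the scalar formula. This ignores that a single strategy must serve all combinations at once.

We ask how much is lost in this way. The loss could in principle accumulate at every alternation. We show that it is bounded in terms of the number of outputs alone, and we determine its worst case up to a logarithm.

### 1.1 Problem statement

The variables $x_1,\dots,x_p$ are listed in the order of their quantifiers, which form $n$ alternations $\forall\exists$ of possibly empty blocks. Let $\mathcal A$ and $\mathcal E$ be the sets of universal and existential indices. Universal variables range over $[-1,1]$ and existential ones over $[-\lambda,\lambda]$, with $\lambda>0$. Writing $\mathbf w_t,\mathbf u_t$ for the blocks, we consider
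$$R_\lambda(f)=\{z\in\mathbb R^m\mid \forall \mathbf w_1\,\exists \mathbf u_1\cdots\forall \mathbf w_n\,\exists \mathbf u_n,\ z=f(x)\}.$$
The set studied in [1] is $R_1(f)$. Except in Section 2.2, $f$ is affine:
$$f(x)=\delta_0+\sum_{j\in\mathcal A}b_jx_j+\sum_{i\in\mathcal E}a_ix_i,\qquad \delta_0,a_i,b_j\in\mathbb R^m .$$
Then $R_\lambda(f)$ is convex and symmetric about $\delta_0$, since strategies can be averaged and reflected.

The *scalar outer-approximation* is
$$O_\lambda(f)=\{z\mid \langle \ell,z\rangle\in R_\lambda(\langle \ell,f\rangle)\text{ for all }\ell\in\mathbb R^m\}.$$
By [1, Proposition 1], $z\in O_\lambda(f)$ if and only if, for all $\ell$,
$$|\langle \ell,z-\delta_0\rangle|+\sum_{j\in\mathcal A}|\langle b_j,\ell\rangle|\le\lambda\sum_{i\in\mathcal E}|\langle a_i,\ell\rangle| \tag{1}$$
and
$$\sum_{j\in\mathcal A,\ j\ge l}|\langle b_j,\ell\rangle|\le\lambda\sum_{i\in\mathcal E,\ i\ge l}|\langle a_i,\ell\rangle|\qquad(1\le l\le p). \tag{2}$$
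In [1], condition (2) is imposed at the start of each universal block, which implies the other cases.

Finally, $I_\lambda(f)$ is the set of points reached by a strategy in which each existential variable is an affine function of the earlier universal ones. Membership in $I_\lambda(f)$ is a linear program with $O(p^2)$ unknowns. Clearly
$$I_\lambda(f)\subseteq R_\lambda(f)\subseteq O_\lambda(f).$$
We look for factors $\gamma$ such that $O_\lambda(f)\subseteq R_{\gamma\lambda}(f)$.

**Remark 1.** The outer box of [1] uses only the coordinate directions $\ell$. The set $O_\lambda(f)$ is the intersection of these boxes over all linear changes of output coordinates.

*Running example.*

**Example 1.** Let $m$ be a power of two and let $H$ be an $m\times m$ Hadamard matrix. Consider
$$f=\sum_{t=1}^m w_te_t+\sum_{t=1}^{m-1}u_te_{t+1}+\frac1m H\mathbf v,$$
quantified as $\forall w_1\exists u_1\cdots\forall w_{m-1}\exists u_{m-1}\forall w_m\exists\mathbf v$. Here $p=3m-1$. Since $|\ell_t|\le\|H^\top\ell\|_1/m$ for each $t$, we have $0\in O_1(f)$.

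If $w_1=1$ and each later $w_t=\pm1$ takes the sign of $u_{t-1}$, every coordinate has modulus at least 1 before $\mathbf v$ is played. As $\|H\mathbf v/m\|_2\le\lambda$, reaching 0 requires $\lambda\ge\sqrt m$.

### 1.2 Causal and clairvoyant control

Let $f$ be the final state of a time-varying linear system in $\mathbb R^m$. Controls and disturbances lie in boxes, and intermediate states are unconstrained.

Condition (2) compares the support functions of two zonotopes. It says that the disturbances from position $l$ on can be cancelled by the controls from position $l$ on, provided these disturbances are all known in advance. Thus $O_\lambda(f)$ is defined by $n$ problems with a single alternation each, and $\gamma$ measures the extra control authority needed by a controller that does not know the future.

Answering each universal block separately and adding the answers gives $\gamma=n$, which grows with the horizon.

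### 1.3 Related work

*Quantified reachability.* For vector-valued functions, the inner-approximations of [1,2] assign each existential variable to one output component. Quantified constraint problems are developed further in [3]. The exact sets in the affine case are Pontryagin's alternating Minkowski sums and differences [4]. Their approximation by zonotopes, one difference at a time, is studied in [5,6]. We know of no earlier bound on $\gamma$ that is independent of $n$ in general dimension.

*Affine strategies.* These are standard in robust optimization [7], and are optimal for a class of one-dimensional problems [8]. With one alternation, $I_\lambda$ corresponds to the zonotope containment test of [9], whose accuracy is analysed in [10]. In that case $O_\lambda=R_\lambda$, so our question does not arise.

*Causal factorization.* If the boxes are replaced by Euclidean bounds on whole signals, the analogue of (2) yields a causal linear solution with no loss. This belongs to interpolation theory in nest algebras [11,12], and Theorem 1 is a counterpart for the supremum norm. A factor linear in the order of the system also appears in Boyd and Doyle's comparison of peak and RMS gains [13]. Our lower bound shares with theirs the use of widely separated time scales.

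*Determinant potentials.* We use the principle that maximizing a determinant bounds leverage scores [14]. We also count selected vectors by determinant growth, as in online row sampling [15] and streaming ellipsoidal approximation [16]. The bounds in [15,16] contain the logarithm of a condition number, which is unbounded in our setting.

### 1.4 Contributions

Theorem 1 proves $O_\lambda\subseteq I_{\gamma\lambda}$ with $\gamma=O(m\log 2m)$, for every affine function and every quantifier prefix. Corollary 1 applies this to non-linear functions. Theorem 2 proves $O_\lambda\subseteq R_{\gamma\lambda}$ with $\gamma=O(\sqrt m\log^3 2p)$, using non-linear strategies. Theorem 3 and Example 1 show that neither power of $m$ can be lowered.

Below, $c,c_1,c_2$ denote positive absolute constants, and $c$ may change from line to line. For a positive semidefinite matrix $M$ we write $|v|_M=(v^\top Mv)^{1/2}$.

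## 2 Approximations for an arbitrary number of alternations

We first treat affine functions, and then pass to non-linear ones by linearization.

### 2.1 Bounds for vector-valued affine functions

The existence of a linear strategy has a simple dual form.

**Lemma 1.** *There are numbers $X_{ij}$, for $i\in\mathcal E$, $j\in\mathcal A$ and $j<i$, with $\sum_iX_{ij}a_i=b_j$ for all $j$ and $\sum_j|X_{ij}|\le\gamma$ for all $i$, if and only if*
$$\sum_{j\in\mathcal A}\langle b_j,y_j\rangle\le\gamma\sum_{i\in\mathcal E}\ \max_{j\in\mathcal A,\ j<i}|\langle a_i,y_j\rangle| \tag{3}$$
*for all vectors $y_j\in\mathbb R^m$. An empty maximum is 0.*

*Proof.* Under the bound on the rows of $X$, the families $(\sum_iX_{ij}a_i)_j$ form a compact convex set. Its support function is the right side of (3). ∎

Condition (2) is the case of (3) in which the $y_j$ vanish before some position and equal $\pm\ell$ afterwards. The main step is that this case controls all others.

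**Proposition 1.** *If (2) holds with $\lambda=1$ for all $\ell$, then (3) holds with $\gamma=\gamma_m:=c_1m\log 2m$.*

The proof is given in Appendices A and B. It scans the variables in order and maintains a potential built from ellipsoids, one for each time scale. The ellipsoids are generated by only $O(m\log 2m)$ of the $y_j$. Each scale consumes part of its ellipsoid before handing it to the next. This keeps the total cost independent of the number of scales.

**Theorem 1.** *For every affine $f$ with values in $\mathbb R^m$, every quantifier prefix and every $\lambda>0$,*
$$I_\lambda(f)\subseteq R_\lambda(f)\subseteq O_\lambda(f)\subseteq I_{\gamma_m\lambda}(f),\qquad\gamma_m=c_1m\log 2m .$$

*Proof.* By rescaling the $a_i$, assume $\lambda=1$. Given $z\in O_1(f)$, add a first universal variable $x_0$ with $b_0=\delta_0-z$. By (1), the enlarged problem satisfies (2). Proposition 1 and Lemma 1 provide a matrix $X$. The strategy $x_i=-\sum_{j<i}X_{ij}x_j$, with $x_0=1$, satisfies $|x_i|\le\gamma_m$ and $f(x)=z$. ∎

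**Example 2 (running example, continued).** Take $y_t=e_t$ for the variable $w_t$. The left side of (3) is $m$ and the right side is $\gamma$. So affine strategies need a factor at least $m$ in Example 1.

### 2.2 Inner-approximations for non-linear vector-valued functions

Let $f:[-1,1]^p\to\mathbb R^m$ be continuously differentiable. Suppose that $|\partial f/\partial x_l-g_l|\le\rho_l$ componentwise on the cube, with $g_l,\rho_l\in\mathbb R^m$. Define the affine function
$$\hat f(x,\xi)=f(0)+\sum_lg_lx_l+\sum_l\operatorname{diag}(\rho_l)\,\xi_l .$$
The new variables $\xi_l\in[-1,1]^m$ are universal. If $x_l$ belongs to $\mathbf w_t$, we put $\xi_l$ in the same block. If $x_l$ belongs to $\mathbf u_t$, we put $\xi_l$ in the universal block of index $\min(t+1,n)$.

**Corollary 1.** *Under these assumptions, $O_{1/\gamma_m}(\hat f)\subseteq I_1(\hat f)\subseteq R_1(f)$.*

*Proof.* The first inclusion is Theorem 1. For the second we use telescoping and Brouwer's theorem, as in [1]. The error
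$$E_l=f(x_1,\dots,x_l,0,\dots,0)-f(x_1,\dots,x_{l-1},0,\dots,0)-g_lx_l$$
is continuous in $x_1,\dots,x_l$ and satisfies $|E_l|\le\rho_l$. If $\xi_l=E_l/\rho_l$ for all $l$, componentwise and with $0/0=0$, then $\hat f=f$.

Play an affine strategy for $\hat f$ with these values of $\xi_l$. They are known when needed, except for the errors of the block $\mathbf u_n$. A guess for these last $\xi_l$ determines $\mathbf u_n$, and hence their actual values. This defines a continuous map of a cube into itself, and we use one of its fixed points. ∎

## 3 Approximations for a given number of variables

When $p$ is polynomial in $m$, the factor can be lowered to nearly $\sqrt m$. By Example 2 this requires non-linear strategies. We first prove a version of (3) for nested ellipsoids.

**Proposition 2.** *Suppose (2) holds with $\lambda=1$ for all $\ell$. For all matrices $0\preceq M_1\preceq\dots\preceq M_p$,*
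$$\sum_{j\in\mathcal A}|b_j|_{M_j}\le c\sqrt m\,\log^2(2p)\sum_{i\in\mathcal E}|a_i|_{M_i}.$$

General strategies are dual to martingales, and the quadratic variation of a martingale is such a chain of matrices. This leads to the following result.

**Theorem 2.** *For every affine $f:\mathbb R^p\to\mathbb R^m$, every quantifier prefix and every $\lambda>0$,*
$$O_\lambda(f)\subseteq R_{\gamma\lambda}(f),\qquad\gamma=c_2\sqrt m\,\log^3 2p .$$

Both statements are proved in Appendix C.

## 4 Tightness of the approximations

Take Example 1 in the largest dimension that is a power of two and at most $m$. It shows that a factor $\sqrt{m/2}$ is necessary with fewer than $3m$ variables. Long formulas require more.

**Theorem 3.** *For every $m\ge1$ and $0<\gamma<2m-1$, there is a quantified affine function $f$ with values in $\mathbb R^m$ such that $0\in O_1(f)$ and $R_\gamma(f)=\emptyset$.*

In the example, one scalar control drives $m$ modes with widely separated time constants. The adversary reverses the disturbance on one mode after another, from the slowest to the fastest. Each reversal is timed to raise the required control by almost 2. The proof is given in Appendix D.

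## 5 Conclusion

Let $\gamma^*(m)$ be the infimum of the factors $\gamma$ such that $O_1(f)\subseteq R_\gamma(f)$ for all quantified affine functions with values in $\mathbb R^m$. We have shown
$$2m-1\le\gamma^*(m)\le c_1m\log 2m .$$
We have not removed the logarithm, and the constants in our upper bounds are large. It remains open whether $\gamma^*(m)=2m-1$, as is the case for $m=1$. Constraints on intermediate states are not covered by our proofs.

## A Time scales and determinants

This appendix collects the tools common to Propositions 1 and 2. Assume (2) with $\lambda=1$. We ignore existential variables with $a_i=0$. If none remains, all $b_j$ vanish and there is nothing to prove.

**The scan.** Give each $i\in\mathcal E$ a duration $\alpha_i>0$, to be chosen later, and put $T=\sum_i\alpha_i$. We pass through the variables in order while a clock $s$ runs from 0 to $T$. An existential variable $i$ takes time $\alpha_i$, during which we set $\eta(s)=a_i/\alpha_i$. A universal variable takes no time.

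At any moment, let $\mathcal J$ be the set of universal indices not yet passed. By (2),
$$G(v):=\sum_{j\in\mathcal J}|\langle b_j,v\rangle|\le\int_s^T|\langle\eta(t),v\rangle|\,dt .$$

Fix an integer $h\ge0$ and put $r_k=4^{-k}mT$. For $0\le k\le h$ define
$$Q_k=\frac1{r_k}\int_s^T\Big(1+\frac{t-s}{r_k}\Big)^2\eta\eta^\top dt,\qquad Q_k'=\frac1{r_k}\int_s^T\Big(1+\frac{t-s}{r_k}\Big)\eta\eta^\top dt .$$
The Cauchy–Schwarz inequality and $\int_0^\infty(1+u)^{-2}du=1$ give
$$G(v)\le r_k|v|_{Q_k}. \tag{4}$$
Directly from the definitions, $Q'_k\preceq Q_k$ and
$$4Q_k\preceq Q_{k+1}\preceq64Q_k,\qquad Q_0\preceq\frac4{mT}\int_s^T\eta\eta^\top dt, \tag{5}$$
$$-r_k\frac{dQ_k}{ds}=\eta(s)\eta(s)^\top+2Q_k'. \tag{6}$$

**Determinants.** For $M\succ0$ and $Q\succeq0$, put
$$C(M,Q)=(M^{-1}+Q)^{-1},\qquad L(M,Q)=\log\det(I+QM),$$
$$\tau(y;M,Q)=\min_z\big(|z|_{M^{-1}}^2+|y-z|_Q^2\big)=y^\top Q^{1/2}(I+Q^{1/2}MQ^{1/2})^{-1}Q^{1/2}y .$$
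Then $L=\log\det M-\log\det C$, and the gradient of $L$ in $Q$ is $C$. The determinant lemma gives
$$L(M+yy^\top,Q)=L(M,Q)+\log(1+\tau(y;M,Q)). \tag{7}$$
The score $\tau$ decreases with $M$ and increases with $Q$. Hence, for $M\preceq M'$, the difference $L(M',Q)-L(M,Q)$ is non-negative and non-decreasing in $Q$.

**Consecutive scales.** Fix $y$, and positive definite matrices $M_{k-1},M_k$ with $M_k\succeq M_{k-1}/2$. Write $\tau_k=\tau(y;M_k,Q_k)$, let $z_k$ attain this minimum, and put $C_k=C(M_k,Q_k)$. Use the same notation at scale $k-1$. Then
$$|z_k-z_{k-1}|_{C_k^{-1}}\le\sqrt{\tau_k}+8\sqrt{\tau_{k-1}} . \tag{8}$$
Indeed, measure pairs $(v,v')$ by the seminorm $(|v|^2_{M_k^{-1}}+|v'|^2_{Q_k})^{1/2}$. The pair $(z_k,y-z_k)$ has size $\sqrt{\tau_k}$. By (5), the pair $(z_{k-1},y-z_{k-1})$ has size at most $8\sqrt{\tau_{k-1}}$. The size of their difference is the left side of (8).

## B Proof of Proposition 1

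Fix the vectors $y_j$, and choose any $\alpha_i>\max_{j<i}|\langle a_i,y_j\rangle|$. It suffices to prove
$$\sum_j\langle b_j,y_j\rangle\le c\,m\log(2m)\,T .$$
A vector $y_j$ becomes *available* when the scan reaches $j$, just before $j$ leaves $\mathcal J$. Every available $y$ satisfies $|\langle\eta(t),y\rangle|\le1$ for $t>s$.

Fix $h$. Then fix $\varepsilon>0$ so small that $\varepsilon\|\eta(t)\|_2^2\le1$ and $\varepsilon\operatorname{tr}Q_k\le1$ for all $t,k,s$.

### B.1 The potential

A *selection* $S=(S_0,\dots,S_h)$ is a list of finite multisets of available vectors. Let $N=\sum_k|S_k|$ and $A_k=\sum_{y\in S_k}yy^\top$. Define
$$\Theta_k(M)=M-\tfrac12C(M,Q_k),\qquad M_0=\varepsilon I+A_0,\qquad M_{k+1}=\Theta_k(M_k)+A_{k+1},$$
and write $C_k=C(M_k,Q_k)$. Note that
$$\Theta_k(M)\succeq M/2\succeq C(M,Q_k)/2 .$$
With $\bar M=\varepsilon I+\sum_kA_k$, the recursion gives
$$M_k\preceq\bar M,\qquad\sum_{k=0}^hC_k\preceq2\bar M,\qquad|\eta(t)|^2_{\bar M}\le N+1\quad(t>s). \tag{9}$$

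Put $\Gamma(C)=\sum_{j\in\mathcal J}|b_j|_C$ and
$$\varphi_k(M)=r_kL(M,Q_k)-\Gamma(C(M,Q_k)),\qquad\Phi(S)=\sum_{k=0}^h\big(\varphi_k(M_k)-4r_k|S_k|\big).$$
The potential is $V=\max_S\Phi(S)$. The positive terms of $\Phi$ grow at most logarithmically in $N$, and the penalty grows linearly. So the maximum can be taken over a finite set of selections, uniformly in $s$.

### B.2 Perturbation estimates

For $0\prec M\preceq M'$, write $[M':M]=\log\det M'-\log\det M$. For $A\succeq0$, the quantity $[M+A:M]$ decreases with $M$, and $[M+2A:M]\le2[M+A:M]$.

**Lemma 2.** *Let $0\prec C\preceq C'$ and $Q_k\preceq C'^{-1}$. Then*
$$0\le\Gamma(C')-\Gamma(C)\le\tfrac12r_k[C':C].$$
*If $C'-C$ has rank at most one, then also $\Gamma(C')-\Gamma(C)\le r_k$.*

*Proof.* Write $C'-C=\sum_lv_lv_l^\top$ and $C_\theta=C+\theta(C'-C)$. We have $|\langle b,v\rangle|\le|b|_{C_\theta}|v|_{C_\theta^{-1}}$ and $Q_k\preceq C_\theta^{-1}$. With (4), this gives
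$$\frac{d\,\Gamma(C_\theta)}{d\theta}=\sum_l\sum_{j\in\mathcal J,\ b_j\neq0}\frac{\langle b_j,v_l\rangle^2}{2|b_j|_{C_\theta}}\le\frac12\sum_l|v_l|_{C_\theta^{-1}}G(v_l)\le\frac{r_k}2\sum_l|v_l|^2_{C_\theta^{-1}}.$$
The last sum is the derivative of $\log\det C_\theta$, so integration proves the first claim. If $C'-C=vv^\top$, the increase of $\Gamma$ is at most $G(v)\le r_k|v|_{C'^{-1}}\le r_k$. ∎

For a fixed selection, define $F_{h+1}=0$, $A_{h+1}=0$ and
$$F_k(M)=\varphi_k(M)+F_{k+1}(\Theta_k(M)+A_{k+1}).$$

**Lemma 3.** *For $0\prec M\preceq M'$,*
$$|F_k(M')-F_k(M)|\le4r_k[M':M]. \tag{10}$$
*For every vector $y$ there is a number $E$ with $|E|\le2r_k$ such that*
$$F_k(M+yy^\top)=\varphi_k(M)+r_k\log(1+\tau(y;M,Q_k))+F_{k+1}(\Theta_k(M)+A_{k+1}+yy^\top)+E. \tag{11}$$
*The only property of the positive semidefinite matrices $Q_k$ used here is (4).*

*Proof.* Let $C=C(M,Q_k)$ and $C'=C(M',Q_k)$, so that $C\preceq C'$. We have
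$$[M':M]=\big(L(M',Q_k)-L(M,Q_k)\big)+[C':C],$$
with both terms non-negative. Lemma 2 therefore gives $|\varphi_k(M')-\varphi_k(M)|\le r_k[M':M]$.

The matrix $W=M'-C/2$ dominates both $\Theta_k(M)$ and $\Theta_k(M')$. Since $\Theta_k(M)\succeq M/2$ and $\Theta_k(M')\succeq C/2$,
$$[W:\Theta_k(M)]\le2[M':M],\qquad[W:\Theta_k(M')]\le[C':C]\le[M':M].$$
Adding $A_{k+1}$ to both arguments of a bracket does not increase it. Downward induction now proves (10), because $r_k+3\cdot4r_{k+1}=4r_k$.

Next take $M'=M+yy^\top$. Then $C'-C=vv^\top$ for some $v$, and $\Gamma$ changes by at most $r_k$. Moreover,
$$\Theta_k(M)+yy^\top=\Theta_k(M')+\tfrac12vv^\top,\qquad\tfrac12vv^\top\preceq\tfrac12C'\preceq\Theta_k(M').$$
Hence $[\Theta_k(M)+yy^\top:\Theta_k(M')]\le\log2$. By (7) and (10), identity (11) holds with $|E|\le r_k+4r_{k+1}\log2\le2r_k$. ∎

### B.3 Optimal selections

**Lemma 4.** *An optimal selection satisfies, for every $k$:*

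*(a) $\tau(y;M_k,Q_k)\le e^7$ for every available $y$;*

*(b) $L(M_k,Q_k)-L(M_k-A_k,Q_k)\ge|S_k|$.*

*Proof.* Iterate (11), drop the non-negative logarithms at later scales, and use $2\sum_{l\ge k}r_l\le3r_k$. This gives
$$F_k(M+yy^\top)-F_k(M)\ge r_k\big(\log(1+\tau(y;M,Q_k))-3\big).$$
Adding $y$ to $S_k$ costs $4r_k$ and cannot increase $\Phi$. This proves (a).

For (b), let $y\in S_k$ and $\tau^-=\tau(y;M_k-yy^\top,Q_k)$. Move $y$ to $S_{k+1}$, or delete it if $k=h$. This saves at least $3r_k$ in penalty. By (11), it loses at most $r_k\log(1+\tau^-)+2r_k$. Optimality forces $\log(1+\tau^-)\ge1$.

Now add the elements of $S_k$ one at a time to $M_k-A_k$. As $\tau$ decreases with $M$, each addition raises $L$ by at least 1. ∎

**Lemma 5.** *An optimal selection satisfies*
$$N\le c\,m\log2m,\qquad\sum_{k=0}^h\operatorname{tr}(C_kQ_k')\le c\,m\log2m .$$

*Proof.* Put $P=e^7(N+1)$. Let $\mu_{k,d}$ and $\sigma_{k,d}$, for $1\le d\le m$, be the eigenvalues of $Q_kM_k$ and $Q_k\bar M$ in decreasing order. Sum Lemma 4(a) over all selected vectors and use $\varepsilon\operatorname{tr}Q_k\le1$. This gives
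$$\operatorname{tr}\Big((I+Q_k^{1/2}M_kQ_k^{1/2})^{-1}Q_k^{1/2}\bar MQ_k^{1/2}\Big)\le P,$$
and hence $Q_k^{1/2}\bar MQ_k^{1/2}\preceq P(I+Q_k^{1/2}M_kQ_k^{1/2})$. Together with (5) and (9), we obtain
$$\mu_{k,d}\le\sigma_{k,d}\le P(1+\mu_{k,d}),\qquad\sigma_{k+1,d}\ge4\sigma_{k,d}. \tag{12}$$
Let $\omega(\sigma)=\min\{\sigma,1,(P^2/\sigma)^{1/3}\}$, with $\omega(0)=0$. The geometric growth in (12) implies
$$\sum_{k,d}\omega(\sigma_{k,d})\le c\,m\log P . \tag{13}$$

*The number of vectors.* Put $D_k=L(\bar M,Q_k)-L(M_k,Q_k)\ge0$. By Lemma 4(b), (5) and (9),
$$D_0+|S_0|\le L(\bar M,Q_0)\le m\log(1+4(N+1)).$$
Lemma 4(b), (5) and the monotonicity noted after (7) also give
$$D_{k+1}+|S_{k+1}|\le L(\bar M,64Q_k)-L(\Theta_k(M_k),64Q_k).$$
An eigenvalue $\mu$ of $Q_kM_k$ corresponds to the eigenvalue
$$\mu^-=\mu-\frac{\mu}{2(1+\mu)}\ge\max\Big(\frac\mu2,\ \mu-\frac12\Big)$$
of $Q_k\Theta_k(M_k)$. Omitting the indices $k,d$ on the right, we get
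$$D_{k+1}+|S_{k+1}|-D_k\le\sum_d\Big(\log\frac{1+64\sigma}{1+\sigma}-\log\frac{1+64\mu^-}{1+\mu}\Big).$$
The first logarithm is at most $\min(63\sigma,\log64)$. The second is non-negative, and it is at least $\log64-3/(1+\mu)$ when $\mu\ge2$. By (12), each summand is therefore at most
$$c\min\{\sigma,1,(1+\mu)^{-1}\}\le c\,\omega(\sigma).$$
Summing over $k$ and using (13) gives $N\le c\,m\log(e^7(N+1))$. It follows that $N\le c\,m\log2m$ and $\log P\le c\log2m$.

*The traces.* By simultaneous diagonalization,
$$M_k=\sum_dv_dv_d^\top,\qquad C_k=\sum_d\frac{v_dv_d^\top}{1+\mu_{k,d}},\qquad|v_d|^2_{Q_k}=\mu_{k,d}.$$
Consider one of these vectors $v$, with its eigenvalues $\mu,\sigma$. Its contribution to $\operatorname{tr}(C_kQ_k')$ is $|v|^2_{Q_k'}/(1+\mu)\le\min(\sigma,1)$. If $1+\mu\le P$, then $\sigma\le P^2$ and this bound equals $\omega(\sigma)$.

Otherwise put $\theta=((1+\mu)/P)^{1/3}>1$. Split the integral defining $Q'_k$ at $1+(t-s)/r_k=\theta$. By (9), $\langle\eta(t),v\rangle^2\le P$. Therefore
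$$\frac{|v|^2_{Q_k'}}{1+\mu}\le\frac{P\theta^2/2+\mu/\theta}{1+\mu}\le\frac2\theta\le2\Big(\frac{P^2}\sigma\Big)^{1/3}.$$
In both cases the contribution is at most $2\omega(\sigma)$, and (13) completes the proof. ∎

### B.4 Evolution of the potential

*Universal variables.* Making $y_j$ available cannot decrease $V$. Take an optimal selection at this moment, with $j$ still in $\mathcal J$. Let $z_k$ attain $\tau(y_j;M_k,Q_k)$, and put $z_{-1}=0$.

By Lemma 4(a) and (8), $|z_k-z_{k-1}|_{C_k^{-1}}\le9e^{7/2}$ for $k\ge1$. The same bound holds for $k=0$, since $|y_j|_{Q_0}\le2$ by (5). By (4),
$$|\langle b_j,y_j-z_h\rangle|\le G(y_j-z_h)\le e^{7/2}r_h.$$
Telescoping gives
$$\langle b_j,y_j\rangle\le9e^{7/2}\sum_{k=0}^h|b_j|_{C_k}+e^{7/2}r_h .$$
Removing $j$ from $\mathcal J$ raises $\Phi(S)$ by exactly $\sum_k|b_j|_{C_k}$. So $V$ increases by at least
$$\frac{\langle b_j,y_j\rangle}{9e^{7/2}}-r_h. \tag{14}$$

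*Existential variables.* Let $S$ be optimal at time $s$. Advance the clock slightly within the same variable, so that each $Q_k$ decreases to some $\tilde Q_k$. The set $\mathcal J$ is unchanged, and (4) holds for both $Q_k$ and $\tilde Q_k$.

Replace these matrices one at a time, from $k=h$ down to $k=0$. When $Q_k$ is replaced, $M_k$ still has its original value. Put $\tilde C_k=C(M_k,\tilde Q_k)\succeq C_k$ and
$$\Delta_k=L(M_k,Q_k)-L(M_k,\tilde Q_k)=[\tilde C_k:C_k].$$
By Lemma 2, applied with $\tilde Q_k$, the term $\varphi_k$ decreases by at most $\frac32r_k\Delta_k$. Since $M_k-\tilde C_k/2\succeq C_k/2$, we also have
$$[M_k-C_k/2:M_k-\tilde C_k/2]\le\Delta_k.$$
By (10), the later scales change by at most $4r_{k+1}\Delta_k=r_k\Delta_k$. In total, $\Phi(S)$ decreases by at most $3\sum_kr_k\Delta_k$.

Let the time step tend to zero. By (6), (9) and Lemma 5, the lower right derivative of $V$ is at least
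$$-3\sum_{k=0}^h\Big(|\eta(s)|_{C_k}^2+2\operatorname{tr}(C_kQ'_k)\Big)\ge-c\,m\log2m .$$
During variable $i$, the potential is the maximum of finitely many continuous functions, so it is continuous. Hence it decreases by at most $c\,m\log(2m)\,\alpha_i$.

*Conclusion.* At the start, the empty selection gives $V\ge-(h+1)\sqrt\varepsilon\sum_j\|b_j\|_2$. At the end, all $Q_k$ vanish and $\mathcal J$ is empty, so $V=0$. Summing the changes, using (14), yields
$$\frac1{9e^{7/2}}\sum_j\langle b_j,y_j\rangle\le c\,m\log(2m)\,T+p\,r_h+(h+1)\sqrt\varepsilon\sum_j\|b_j\|_2 .$$
Let $\varepsilon\to0$, then $h\to\infty$, and finally let each $\alpha_i$ decrease to $\max_{j<i}|\langle a_i,y_j\rangle|$. This proves (3). ∎

## C Proofs of Proposition 2 and Theorem 2

### C.1 Proof of Proposition 2

By continuity, assume $M_1\succ0$. Use the scan of Appendix A with
$$\alpha_i=|a_i|_{M_i}/\sqrt m,\qquad h=\lceil\log_4p\rceil .$$
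We maintain a matrix $M$, initially 0. On reaching variable $l$, we raise it linearly to $M_l$. At all times, $|\eta(t)|_M^2\le m$ for $t>s$. Hence $\operatorname{tr}(Q_0M)\le4$ by (5).

Consider the potential
$$\Psi=32(h+1)\sum_{k=0}^hr_kL(M,Q_k)-\sum_{j\in\mathcal J}\big(|b_j|_M^2+r_h^2\big)^{1/2}.$$
We claim that raising $M$ does not decrease $\Psi$. For $M\succ0$, write $C_k=C(M,Q_k)$ and $\tau_k=\tau(y;M,Q_k)$. The derivative of $\Psi$ in the direction $yy^\top$ is
$$32(h+1)\sum_kr_k\tau_k-\tfrac12q(y),\qquad q(v):=\sum_{j\in\mathcal J}\frac{\langle b_j,v\rangle^2}{(|b_j|_M^2+r_h^2)^{1/2}}.$$
By (4),
$$q(v)\le|v|_{M^{-1}}G(v)\le r_k|v|^2_{C_k^{-1}},\qquad q(v)\le G(v)^2/r_h\le r_h|v|^2_{Q_h}.$$

Let $z_k$ attain $\tau_k$, and write
$$y=z_0+\sum_{k\ge1}(z_k-z_{k-1})+(y-z_h).$$
Since $Q_0\preceq4M^{-1}$, we have $|z_0|^2_{C_0^{-1}}\le5\tau_0$. The triangle inequality for $\sqrt q$, together with (8), gives
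$$\sqrt{q(y)}\le8\sum_k\sqrt{r_k\tau_k}.$$
Thus $q(y)\le64(h+1)\sum_kr_k\tau_k$, which proves the claim.

Passing a universal variable $j$ raises $\Psi$ by at least $|b_j|_{M_j}$. While the clock runs, (6) shows that $\Psi$ decreases at rate
$$32(h+1)\sum_k\Big(|\eta(s)|^2_{C_k}+2\operatorname{tr}(C_kQ'_k)\Big)\le96(h+1)^2m .$$
Here we used $C_k\preceq M$ and $\operatorname{tr}(C_kQ_k)\le m$.

Initially $\Psi\ge-p\,r_h\ge-mT$, and finally $\Psi=0$. Hence
$$\sum_j|b_j|_{M_j}\le97(h+1)^2mT.$$
Since $mT=\sqrt m\sum_i|a_i|_{M_i}$, the proposition follows. ∎

### C.2 Proof of Theorem 2

As for Theorem 1, we rescale and add one universal variable. It then suffices to show that (2) with $\lambda=1$ allows the controller to achieve $\sum_jb_jx_j+\sum_ia_ix_i=0$ with all $|x_i|\le\gamma$.

It is enough to do so when the universal variables take the values $\pm1$. For general values, replace them by independent signs with these means and average the controls. The averaged controls remain causal.

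**Duality.** Let the universal variables be independent uniform signs, and let $\mathcal F_l$ be generated by those of index at most $l$. Consider the random vectors $\sum_ia_ix_i$, where each $x_i$ is $\mathcal F_i$-measurable and $|x_i|\le\gamma$. They form a symmetric compact convex set in a finite-dimensional space.

For a random vector $X$, put $X_l=\mathbb E[X\mid\mathcal F_l]$. The support function of this set at $X$ is $\gamma\sum_i\mathbb E|\langle a_i,X_i\rangle|$. On the other hand,
$$\mathbb E\Big\langle X,\sum_jb_jx_j\Big\rangle\le\sum_j\mathbb E|\langle b_j,X_j\rangle|.$$
By separation, it suffices to prove
$$\sum_j\mathbb E|\langle b_j,X_j\rangle|\le\gamma\Lambda\qquad\text{for every }\Lambda>\sum_i\mathbb E|\langle a_i,X_i\rangle| . \tag{15}$$

**Change of density.** Put
$$Z=1+\frac1\Lambda\sum_i\Big(|\langle a_i,X_i\rangle|-\mathbb E|\langle a_i,X_i\rangle|\Big),\qquad Z_l=\mathbb E[Z\mid\mathcal F_l].$$
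Then $Z>0$ and $\mathbb EZ=1$. Let $\tilde{\mathbb E}$ denote expectation under the probability with density $Z$. Under this probability, $\tilde X_l=X_l/Z_l$ is a martingale, and
$$\tilde{\mathbb E}|\langle v,\tilde X_l\rangle|=\mathbb E|\langle v,X_l\rangle|\qquad\text{for all }v.$$

Since $Z\ge|\langle a_i,X_i\rangle|/\Lambda$, Jensen's inequality gives $|\langle a_i,\tilde X_l\rangle|\le\Lambda$ for $l\le i$. By Doob's inequality, $\max_{l\le i}|\langle a_i,\tilde X_l\rangle|$ exceeds a level $\theta$ with probability at most $\mathbb E|\langle a_i,X_i\rangle|/\theta$. Integrating over $\Lambda/p\le\theta\le\Lambda$ and summing over $i$ gives
$$\sum_i\tilde{\mathbb E}\max_{l\le i}|\langle a_i,\tilde X_l\rangle|\le(1+\log p)\Lambda . \tag{16}$$

**Quadratic variation.** Put $\tilde X_{-1}=0$ and
$$M_l=\sum_{k=0}^l(\tilde X_k-\tilde X_{k-1})(\tilde X_k-\tilde X_{k-1})^\top .$$
Davis's inequality [17] states that the maximal function and the square function of a real martingale have expectations within absolute constant factors of each other. Here these expectations are $\tilde{\mathbb E}\max_{k\le l}|\langle v,\tilde X_k\rangle|$ and $\tilde{\mathbb E}|v|_{M_l}$.

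Applying Proposition 2 along each path, we obtain
$$\sum_j\mathbb E|\langle b_j,X_j\rangle|\le c\,\tilde{\mathbb E}\sum_j|b_j|_{M_j}\le c\sqrt m\log^2(2p)\sum_i\tilde{\mathbb E}\max_{l\le i}|\langle a_i,\tilde X_l\rangle| .$$
With (16), this proves (15). ∎

## D Proof of Theorem 3

Choose $0<\varepsilon<1$ with $\lambda:=\gamma/(1-\varepsilon)<2m-1$. For numbers $0<\beta_1<\dots<\beta_m<1$, put $q_k=1-\beta_k$. Consider the probability distributions $\pi_k(t)=\beta_kq_k^t$ on the integers $t\ge0$.

Choose $\beta_m,\beta_{m-1},\dots,\beta_1$ in turn, each sufficiently small. Then the $\pi_k$ give mass at least $1-\varepsilon/2$ to pairwise disjoint finite sets. Consequently,
$$\sum_{t\ge0}\Big|\sum_k\ell_k\pi_k(t)\Big|\ge(1-\varepsilon)\|\ell\|_1\qquad(\ell\in\mathbb R^m). \tag{17}$$

For $n\ge1$, define $f^{(n)}$ by its components
$$f^{(n)}_k=\sum_{t=0}^{n-1}\pi_k(t)(u_t-w_{t,k})+q_k^nv_k,\qquad1\le k\le m.$$
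The prefix is $\forall\mathbf w_0\exists u_0\cdots\forall\mathbf w_{n-1}\exists(u_{n-1},\mathbf v)$, where each $u_t$ is a scalar.

**The scalar conditions hold.** Let $0\le s<n$. The universal contribution to (2) from stage $s$ on is at most $\sum_kq_k^s|\ell_k|$. Apply (17) to the vector $(q_k^s\ell_k)_k$:
$$(1-\varepsilon)\sum_kq_k^s|\ell_k|\le\sum_{t\ge s}\Big|\sum_k\ell_k\pi_k(t)\Big|\le\sum_{t=s}^{n-1}\Big|\sum_k\ell_k\pi_k(t)\Big|+\sum_kq_k^n|\ell_k| .$$
The right side is the existential contribution. Hence $0\in O_{1/(1-\varepsilon)}(f^{(n)})$ for all $n$.

**An infinite-horizon strategy.** Suppose that $0\in R_\lambda(f^{(n)})$ for every $n$. Restrict the disturbances to the values $\pm1$, so that there are countably many finite histories. A diagonal argument yields a limiting causal strategy $u$ with $|u_t|\le\lambda$. By dominated convergence,
$$\sum_{t\ge0}\pi_k(t)(u_t-w_{t,k})=0 \tag{18}$$
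for every $k$ and every infinite sequence of disturbances.

For a bounded sequence $x$, write $(P_kx)(s)=\sum_{t\ge0}\pi_k(t)x_{s+t}$. We need two facts.

First, (18) gives
$$P_k(u-w_{\cdot,k})(s)=-q_k^{-s}\sum_{t<s}\pi_k(t)(u_t-w_{t,k}). \tag{19}$$
So this quantity depends only on the disturbances before time $s$.

Second, with $\theta=\beta_k/\beta_{k+1}\in(0,1)$,
$$(P_kx)(s)=\theta\,(P_{k+1}x)(s)+(1-\theta)\,(P_kP_{k+1}x)(s+1).$$
This follows by comparing the generating functions $\beta_k/(1-q_k\zeta)$. It expresses $(P_kx)(s)$ as an average of values of $P_{k+1}x$, so
$$\sup_{s'\ge s}(P_{k+1}x)(s')\ge(P_kx)(s). \tag{20}$$

**The adversary.** Fix $\kappa>0$. We construct times $0=s_1\le\dots\le s_m$. In *scenario $k$*, each coordinate $d\le k$ of the disturbance equals $-1$ before $s_d$ and $+1$ from $s_d$ on. The other coordinates always equal $-1$.

We claim that in scenario $k$,
$$(P_ku)(s_k)\ge2k-1-(k-1)\kappa .$$
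For $k=1$ this follows from (18). Assume it for $k$. By (20), choose $s_{k+1}\ge s_k$ such that, in scenario $k$,
$$(P_{k+1}u)(s_{k+1})\ge2k-1-k\kappa .$$
Scenarios $k$ and $k+1$ agree before $s_{k+1}$. By (19), they give the same value to $P_{k+1}(u-w_{\cdot,k+1})(s_{k+1})$. The average $(P_{k+1}w_{\cdot,k+1})(s_{k+1})$ changes from $-1$ to $+1$. Therefore $(P_{k+1}u)(s_{k+1})$ increases by 2, which proves the claim.

Taking $k=m$ and letting $\kappa\to0$ gives $\lambda\ge2m-1$, a contradiction. So $0\notin R_\lambda(f^{(n)})$ for some $n$. Being convex and symmetric about 0, this set is empty. Multiplying the existential coefficients of $f^{(n)}$ by $1/(1-\varepsilon)$ gives a function $f$ with $0\in O_1(f)$ and $R_\gamma(f)=\emptyset$. ∎
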